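# A short proof of the asymptotic optimality of model averaging for treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional treatment effects can be estimated by averaging least squares fits based on different subsets of the covariates. Zhao, Zhang, Zou, Wan and Tso (2024) chose the weights by a Mallows-type criterion computed from matched pairs. They showed that the resulting loss is asymptotically that of the best weight vector, under conditions that include an eigenvalue bound on the control design and a sufficiently fast growth of the minimum risk. We give an elementary proof of their theorem in their framework of bounded covariates and controlled matching bias. Their conditions force the minimum risk to dominate the squared number of covariates. Projecting the errors onto the span of all the covariates therefore controls every weight vector at once, and the triangle inequality completes the argument. Only second moments of the errors are used, and two of the five original conditions are not needed.

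**Keywords** Model average · Treatment effects · Asymptotic optimality · Orthogonal projection

## 1 Introduction

The effect of a treatment often varies with the characteristics of the individual, and it is seldom clear which characteristics belong in the model. Rolling and Yang (2014) addressed this uncertainty by model selection, using differences between the responses of nearby treated and untreated individuals as proxies for the effect. Rolling et al. (2019) used such proxies to combine models. Zhao et al. (2024), hereafter ZZZWT, built a Mallows-type criterion from them. The main result of ZZZWT, their Theorem 2, states that the weights minimising this criterion are asymptotically optimal under squared error loss. Shi et al. (2023) studied a related procedure for heteroskedastic errors.

There are several routes to results of this kind. The usual one, developed by Li (1987), Hansen (2007) and Wan et al. (2010), shows that the criterion (up to a constant), the loss and the risk are uniformly equivalent over the weight set. With continuous weights, each difference is expanded into linear and quadratic forms in the errors. These are bounded by the moment inequalities of Whittle (1960), and the bounds are summed over models and pairs of models. The moment and risk conditions of ZZZWT are those associated with this route. Their proof appears in a supplement that we have not consulted, so our comparison with it rests on the published statement and remarks. For ordinary regression, Zhang (2021) and Peng (2025) obtained other sufficient conditions under fourth moments. Bellec (2018) and Peng (2026) proved oracle inequalities for general affine estimators with Gaussian or sub-Gaussian errors, the latter by chaining and peeling.

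In this paper, we show that the theorem of ZZZWT needs none of these tools. The candidate models use subsets of the same $p$ covariates, so all model averages lie in one space of dimension at most $p+1$. When the covariates are bounded and the eigenvalue condition of ZZZWT holds, the relevant noise in this space has norm $O_p(p)$, however many models there are. Our main observation is that the condition which makes the matching bias negligible also makes $p^2$ negligible relative to the minimum risk, as soon as that risk diverges. The theorem then follows from the triangle and Markov inequalities, with no higher moments and no union bound.

Projecting the noise onto the span of the candidates is a standard device in linear aggregation (Nemirovski 2000; Tsybakov 2003). The closest result known to us is that of Rigollet (2012, Sect. 3.2), who treated deterministic candidates under finite variances, with a remainder proportional to the dimension of their span. We apply the device to candidates fitted on the same data that determine the weights, and use it a second time to bound the minimum loss from below. No result from these papers is invoked in our proofs.

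Section 2 sets out the model. Section 3 describes the criterion and states the results, and Sect. 4 comments on their scope. The Appendix contains the proofs.

## 2 Model framework

We work in the setting of ZZZWT. Individual $i$ has covariates $\boldsymbol u_i\in[0,1]^p$, a label $T_i\in\{t,c\}$ indicating treatment or control, and response

$$
Y_i=[f_t(\boldsymbol u_i)+\zeta_i]I(T_i=t)+[f_c(\boldsymbol u_i)+v_i]I(T_i=c),\qquad 1\le i\le n. \tag{1}
$$

The target is $\Delta(\boldsymbol u)=f_t(\boldsymbol u)-f_c(\boldsymbol u)$, which is the conditional average treatment effect when assignment is unconfounded. The two groups have sizes $n_t$ and $n_c$, response vectors $\boldsymbol Y_{ta}$ and $\boldsymbol Y_{ca}$, and error vectors $\boldsymbol\zeta$ and $\boldsymbol v$.

By the *design* we mean the covariates, the labels and the pairs selected in Sect. 3.1. We write $E_*$ for expectation given the design. This is the expectation denoted $E(\cdot\mid\boldsymbol U)$ in ZZZWT, where the groups and pairs are also treated as fixed. Of the error distribution we use only

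$$
E_*\boldsymbol\zeta=\boldsymbol 0,\qquad E_*\boldsymbol v=\boldsymbol 0,\qquad E_*\boldsymbol\zeta\boldsymbol\zeta'=\sigma_t^2\boldsymbol I,\qquad E_*\boldsymbol v\boldsymbol v'=\sigma_c^2\boldsymbol I, \tag{2}
$$

where $\sigma_t$ and $\sigma_c$ are finite constants.

There are $K$ linear candidate models, not necessarily nested. The $l_k$ regressors of model $k$ are a subset of the covariates, with or without an intercept. Its regressor matrices in the two groups, $\boldsymbol U_{ta}^{(k)}$ and $\boldsymbol U_{ca}^{(k)}$, have full column rank. The model is fitted to each group by least squares, and the difference of the two fitted functions estimates $\Delta$. These estimates are averaged with weights in

$$
H_n=\Big\{\boldsymbol w\in[0,1]^K:\ \sum\nolimits_{k=1}^K w_k=1\Big\}.
$$

Both $p$ and $K$ may depend on $n$, and limits are taken as $n\to\infty$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

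## 3 Weight choice and asymptotic optimality

### 3.1 Partition and match

The cube $[0,1]^p$ is divided into cells of side $h$, and one treated and one control individual are drawn from each cell that contains both. This gives $n_2\le n_1=\min(n_t,n_c)$ disjoint pairs, with covariates $(\boldsymbol u_m^t,\boldsymbol u_m^c)$. Within each group, we list the matched individuals first, in the order of their pairs. The vector $\tilde{\boldsymbol Y}$ of treated-minus-control responses then satisfies

$$
\tilde{\boldsymbol Y}=\boldsymbol\Delta+\boldsymbol b+\boldsymbol\eta, \tag{3}
$$

where, for $m=1,\dots,n_2$, the three vectors on the right have entries $\Delta(\boldsymbol u_m^t)$, $b_m=f_c(\boldsymbol u_m^t)-f_c(\boldsymbol u_m^c)$ and $\eta_m=\zeta_m-v_m$.

The framework of ZZZWT (their Sect. 3.1 and display (11)) includes the partition of Rolling and Yang (2014), for which

$$
n_2=O(n/\log n),\qquad \max_m|b_m|=O\big(p(\log n/n)^{1/p}\big). \tag{4}
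$$

We retain (4) throughout, understood almost surely. It is an immediate consequence of the cell size and the smoothness of $f_c$. Indeed, $h=1/\lfloor x\rfloor$ with $x=\{\underline c\,n_1/(2\log n_1)\}^{1/p}\ge1$, where the constant $\underline c>0$ bounds the covariate density from below. Hence $n_2\le x^p$. If the partial derivatives of $f_c$ are bounded by a constant $B$, then $|b_m|\le Bph\le 2Bp/x$. With $n_1$ of order $n$, these bounds are (4).

All that we need from (4) is

$$
\|\boldsymbol b\|^2=O(\rho_n),\qquad\text{where }\ \rho_n=p^2(n/\log n)^{1-2/p}. \tag{5}
$$

### 3.2 Weight choice criterion

Let $\boldsymbol U_t^{(k)}$ consist of the first $n_2$ rows of $\boldsymbol U_{ta}^{(k)}$, and put

$$
\boldsymbol P_t^{(k)}=\boldsymbol U_t^{(k)}\big(\boldsymbol U_{ta}^{(k)\prime}\boldsymbol U_{ta}^{(k)}\big)^{-1}\boldsymbol U_{ta}^{(k)\prime},\qquad
\boldsymbol P_c^{(k)}=\boldsymbol U_t^{(k)}\big(\boldsymbol U_{ca}^{(k)\prime}\boldsymbol U_{ca}^{(k)}\big)^{-1}\boldsymbol U_{ca}^{(k)\prime}.
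$$

For $g\in\{t,c\}$, let $\boldsymbol P_g(\boldsymbol w)=\sum_k w_k\boldsymbol P_g^{(k)}$, and let $\boldsymbol P_{g0}(\boldsymbol w)$ be the square matrix obtained from it by appending rows of zeros. At the matched treated individuals, the model average estimator is

$$
\hat{\boldsymbol\Delta}(\boldsymbol w)=\boldsymbol P_t(\boldsymbol w)\boldsymbol Y_{ta}-\boldsymbol P_c(\boldsymbol w)\boldsymbol Y_{ca}.
$$

The weight vector $\hat{\boldsymbol w}$ of ZZZWT is a minimiser over $H_n$ of

$$
C_n(\boldsymbol w)=\|\hat{\boldsymbol\Delta}(\boldsymbol w)-\tilde{\boldsymbol Y}\|^2+\pi(\boldsymbol w),\qquad
\pi(\boldsymbol w)=2\sigma_t^2\operatorname{tr}\boldsymbol P_{t0}(\boldsymbol w)+2\sigma_c^2\operatorname{tr}\boldsymbol P_{c0}(\boldsymbol w). \tag{6}
$$

The loss, the minimum loss and the minimum risk are

$$
L_n(\boldsymbol w)=\|\hat{\boldsymbol\Delta}(\boldsymbol w)-\boldsymbol\Delta\|^2,\qquad
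L_n^*=\inf_{\boldsymbol w\in H_n}L_n(\boldsymbol w),\qquad
\xi_n=\inf_{\boldsymbol w\in H_n}E_*L_n(\boldsymbol w).
$$

Our first result compares them at a fixed sample size.

**Theorem 1** *Suppose that, for a constant $C_0>0$,*

$$
\lambda_{\min}\big(\boldsymbol U_{ca}^{(k)\prime}\boldsymbol U_{ca}^{(k)}/n_c\big)\ge C_0,\qquad k=1,\dots,K,\quad a.s. \tag{C1}
$$

*Then there is a random variable $Z_n\ge0$ with $E_*Z_n\le 6(\sigma_t+\sigma_c)(p+1)/\sqrt{C_0}$ such that*

$$
\sqrt{\xi_n}-Z_n\ \le\ \sqrt{L_n^*}\ \le\ \sqrt{L_n(\hat{\boldsymbol w})}\ \le\ \sqrt{L_n^*}+2\|\boldsymbol b\|+Z_n. \tag{7}
$$

***Proof*** Given in Appendix A.1. □

### 3.3 Asymptotic optimality

For $g\in\{t,c\}$, let $\boldsymbol f_g=(f_g(\boldsymbol u_1^g),\dots,f_g(\boldsymbol u_{n_2}^g))'$ and $R_g^{(k)}=E_*\|\boldsymbol P_g^{(k)}\boldsymbol Y_{ga}-\boldsymbol f_g\|^2$. These are the risks written $R_{n_t}(\boldsymbol w_k^0)$ and $R_{n_{\tilde c}}(\boldsymbol w_k^0)$ in ZZZWT.

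**Theorem 2** *In the framework of Sects. 2 and 3.1, suppose that* (C1) *holds, that*

$$
\rho_n/\xi_n\to0\quad a.s., \tag{C2}
$$

*and that, for some fixed integer $G\ge1$,*

$$
K\xi_n^{-2G}\sum_{k=1}^K\Big[\big(R_t^{(k)}\big)^G+\big(R_c^{(k)}\big)^G\Big]\to0\quad a.s. \tag{C3}
$$

*Then*

$$
\frac{L_n(\hat{\boldsymbol w})}{\inf_{\boldsymbol w\in H_n}L_n(\boldsymbol w)}\to_p1. \tag{8}
$$

*Condition* (C3) *may be replaced by $\xi_n\to\infty$ a.s., and may be omitted if $p\ge2$.*

***Proof*** Given in Appendix A.2. □

***Remark 1*** Conditions (C1), (C2) and (C3) are Conditions (19), (14) and (18) of ZZZWT, and (8) is their conclusion (21). Their theorem additionally assumes a uniform bound on $E_*\eta_m^{4G}$, their Condition (17), and $(p/\log n)(\log n/n)^{2/p}\to0$, their Condition (20). Theorem 2 therefore contains their Theorem 2. Removing their Condition (20) is only a modest gain, since (C2) implies it whenever $\xi_n=O(n/\log n)$.

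In practice the variances in (6) are unknown. Let $l^*=\max_k l_k$ and $\boldsymbol f_{ga}=E_*\boldsymbol Y_{ga}$. ZZZWT estimate $\sigma_g^2$ by the residual sum of squares in group $g$ of a model with $l^*$ regressors, divided by $n_g-l^*$.

**Theorem 3** *Under the conditions of Theorem 2,* (8) *still holds if $\sigma_t^2$ and $\sigma_c^2$ in* (6) *are replaced by any nonnegative statistics $\hat\sigma_t^2$ and $\hat\sigma_c^2$ that are $O_p(1)$. The estimators of ZZZWT have this property if, almost surely,*

$$
\|\boldsymbol f_{ta}\|^2/n_t=O(1),\qquad \|\boldsymbol f_{ca}\|^2/n_c=O(1),\qquad (l^*)^2/n_1\le\varphi, \tag{C4}
$$

*where $\varphi$ is a finite constant.*

***Proof*** Given in Appendix A.3. □

***Remark 2*** Condition (C4) consists of Conditions (24) and (26) of ZZZWT. We thus recover their Theorem 3 without its further risk condition (25).

## 4 Discussion

The proof rests on the fact that the common span of the candidates has small dimension relative to the minimum risk. The number of candidates plays no part. If the regressors are instead drawn from a common list of $d$ functions of the covariates, each bounded by one in absolute value, Appendix A.1 applies with $d$ in place of $p+1$. Then (8) holds under (C1), (C2) and $d^2/\xi_n\to0$ a.s. Also, the proofs use the covariance matrices in (2) only through their largest eigenvalues, so heteroskedastic errors with uniformly bounded variances are covered.

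The argument also shows a limitation of (8). Theorem 3 allows $\hat\sigma_t^2=\hat\sigma_c^2=0$, so under these conditions the unpenalised criterion is asymptotically optimal too. To explain the benefit of the penalty, one needs either a finer comparison or a regime in which the estimation variance is comparable to $\xi_n$. Our argument does not address that regime, nor the nearest-neighbour matching with replacement used in the simulations of ZZZWT.

## Appendix

### A.1 Proof of Theorem 1

Put $d=p+1$ and $\lambda=\sqrt{d/C_0}$. The regressors lie in $[0,1]$, so $C_0\le1$ and $\lambda\ge1$.

*Step 1: the common span.* Form the matrices with rows $(1,\boldsymbol u_i')$ for the matched treated individuals, for all treated individuals and for all controls. Let $\boldsymbol Q$, $\boldsymbol Q_t$ and $\boldsymbol Q_c$ be the orthogonal projections onto their respective column spaces. Each has rank at most $d$. We claim that

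$$
\boldsymbol P_g(\boldsymbol w)=\boldsymbol Q\boldsymbol P_g(\boldsymbol w)\boldsymbol Q_g,\qquad \|\boldsymbol P_g(\boldsymbol w)\|\le\lambda\qquad(g\in\{t,c\},\ \boldsymbol w\in H_n). \tag{9}
$$

Both properties are preserved by convex combinations, so it suffices to check them for a single model $k$. The identity holds because the regressors of that model are among the columns just listed. The matrix $\boldsymbol P_t^{(k)}$ consists of $n_2$ distinct rows of an orthogonal projection, so its norm is at most one. Finally, by (C1) and $n_2\le n_c$,

$$
\|\boldsymbol P_c^{(k)}\|^2=\big\|\boldsymbol U_t^{(k)}\big(\boldsymbol U_{ca}^{(k)\prime}\boldsymbol U_{ca}^{(k)}\big)^{-1}\boldsymbol U_t^{(k)\prime}\big\|
\le\frac{\|\boldsymbol U_t^{(k)}\|^2}{C_0n_c}\le\frac{n_2d}{C_0n_c}\le\lambda^2 .
$$

By (9), $\boldsymbol P_{g0}(\boldsymbol w)$ has at most $d$ nonzero eigenvalues, each of modulus at most $\lambda$. Hence

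$$
|\pi(\boldsymbol w)|\le\bar\pi:=2(\sigma_t^2+\sigma_c^2)\,d\lambda\qquad\text{for all }\boldsymbol w\in H_n. \tag{10}
$$

*Step 2: the upper bound.* Let $\boldsymbol z=\boldsymbol Q(\boldsymbol b+\boldsymbol\eta)$. By (3),

$$
\tilde{\boldsymbol Y}=\boldsymbol\Delta+\boldsymbol z+(\boldsymbol I-\boldsymbol Q)(\boldsymbol b+\boldsymbol\eta),
$$

and by (9) the last term is orthogonal to every $\hat{\boldsymbol\Delta}(\boldsymbol w)$. Thus $C_n(\boldsymbol w)$ differs from $\|\hat{\boldsymbol\Delta}(\boldsymbol w)-\boldsymbol\Delta-\boldsymbol z\|^2+\pi(\boldsymbol w)$ by a quantity that does not depend on $\boldsymbol w$. Since $\hat{\boldsymbol w}$ minimises $C_n$, (10) gives

$$
\|\hat{\boldsymbol\Delta}(\hat{\boldsymbol w})-\boldsymbol\Delta-\boldsymbol z\|\le\|\hat{\boldsymbol\Delta}(\boldsymbol w)-\boldsymbol\Delta-\boldsymbol z\|+\sqrt{2\bar\pi}\qquad\text{for all }\boldsymbol w\in H_n .
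$$

Apply the triangle inequality on each side, use $\|\boldsymbol z\|\le\|\boldsymbol b\|+\|\boldsymbol Q\boldsymbol\eta\|$, and take the infimum over $\boldsymbol w$:

$$
\sqrt{L_n(\hat{\boldsymbol w})}\le\sqrt{L_n^*}+2\|\boldsymbol b\|+2\|\boldsymbol Q\boldsymbol\eta\|+\sqrt{2\bar\pi}. \tag{11}
$$

*Step 3: the lower bound.* With $\boldsymbol a(\boldsymbol w)=E_*\hat{\boldsymbol\Delta}(\boldsymbol w)-\boldsymbol\Delta$, we have

$$
\hat{\boldsymbol\Delta}(\boldsymbol w)-\boldsymbol\Delta=\boldsymbol a(\boldsymbol w)+\big[\boldsymbol P_t(\boldsymbol w)\boldsymbol\zeta-\boldsymbol P_c(\boldsymbol w)\boldsymbol v\big].
$$

By (9), the bracket has norm at most $M=\lambda(\|\boldsymbol Q_t\boldsymbol\zeta\|+\|\boldsymbol Q_c\boldsymbol v\|)$, which does not depend on $\boldsymbol w$. Put $\mu=(E_*M^2)^{1/2}$. The triangle inequality, first in conditional mean square and then in Euclidean norm, gives

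$$
\sqrt{\xi_n}\le\sqrt{E_*L_n(\boldsymbol w)}\le\|\boldsymbol a(\boldsymbol w)\|+\mu\le\sqrt{L_n(\boldsymbol w)}+M+\mu\qquad\text{for all }\boldsymbol w\in H_n. \tag{12}
$$

Together, (11) and (12) prove (7) with

$$
Z_n=2\|\boldsymbol Q\boldsymbol\eta\|+\sqrt{2\bar\pi}+M+\mu .
$$

It remains to bound $E_*Z_n$. By (2), $E_*\|\boldsymbol Q_t\boldsymbol\zeta\|^2=\sigma_t^2\operatorname{tr}\boldsymbol Q_t\le\sigma_t^2d$. The same computation applies to $\boldsymbol Q_c\boldsymbol v$ and to the treated and control parts of $\boldsymbol Q\boldsymbol\eta$. Writing $\sigma=\sigma_t+\sigma_c$, we obtain

$$
E_*\|\boldsymbol Q\boldsymbol\eta\|\le\sigma\sqrt d,\qquad E_*M\le\mu\le\sigma\lambda\sqrt d,\qquad \sqrt{2\bar\pi}\le2\sigma\sqrt{d\lambda}.
$$

As $\lambda\ge1$, it follows that $E_*Z_n\le6\sigma\lambda\sqrt d=6\sigma d/\sqrt{C_0}$. □

### A.2 Proof of Theorem 2

Limits of quantities determined by the design are almost sure. By (5) and (C2), $\|\boldsymbol b\|=o(\sqrt{\xi_n})$.

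We first check that $\xi_n\to\infty$. If $p\ge2$, then $\rho_n\ge p^2$, and (C2) suffices. In general, (C3) implies $(R_g^{(1)})^{1/2}=o(\xi_n)$ for $g\in\{t,c\}$. Since $\boldsymbol\Delta=\boldsymbol f_t-\boldsymbol f_c-\boldsymbol b$, putting all the weight on the first model gives

$$
\sqrt{\xi_n}\le\big(R_t^{(1)}\big)^{1/2}+\big(R_c^{(1)}\big)^{1/2}+\|\boldsymbol b\|=o(\xi_n)+o(\sqrt{\xi_n}),
$$

which forces $\xi_n\to\infty$. This is the only use of (C3).

For every $p\ge1$ we have $p^2\le1+\rho_n$, and therefore

$$
p^2/\xi_n\to0. \tag{13}
$$

Let $\delta_n=(2\|\boldsymbol b\|+Z_n)/\sqrt{\xi_n}$. By Theorem 1 and (13), $E_*\delta_n\to0$. Markov's inequality and bounded convergence give, for each $\varepsilon>0$,

$$
P(\delta_n>\varepsilon)\le E\min\{1,E_*\delta_n/\varepsilon\}\to0.
$$

On the event $\delta_n<1$, (7) yields $\sqrt{L_n^*}\ge(1-\delta_n)\sqrt{\xi_n}>0$ and

$$
1\le\sqrt{L_n(\hat{\boldsymbol w})/L_n^*}\le1+\frac{\delta_n}{1-\delta_n}.
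$$

This proves (8). □

### A.3 Proof of Theorem 3

Inequalities (10)–(12) hold for each realisation of the errors. Hence (7) remains true for the new criterion when $\bar\pi$ is replaced by $2(\hat\sigma_t^2+\hat\sigma_c^2)d\lambda$ in the definition of $Z_n$. This quantity is $O_p(p^{3/2})$, which is $o_p(\xi_n)$ by (13). The other terms of $\delta_n$ are unchanged, so $\delta_n\to_p0$ and (8) follows as before.

For the estimators of ZZZWT, the residual vector in group $g$ is the image of $\boldsymbol Y_{ga}$ under an orthogonal projection of rank $n_g-l^*$. By (C4), $l^*\le n_g/2$ once $n_g\ge4\varphi$, and so

$$
E_*\hat\sigma_g^2\le\sigma_g^2+\frac{\|\boldsymbol f_{ga}\|^2}{n_g-l^*}=O(1)\quad a.s.
$$

The conditional Markov inequality now gives $\hat\sigma_g^2=O_p(1)$. □
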